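# Group feature screening for ultrahigh-dimensional data $k$-wise missing at random: a sharp threshold

Claude

*Autonomous unpublished manuscript*

**Abstract:** To screen one incomplete categorical covariate, it is enough that its own missingness indicator be independent of it, given the response and some fully observed covariates. The group method of He, Li and Deng (GIMCSIS) requires this of the product of all $g$ indicators in a group. We determine what remains possible if it is known only for every set of $k$ indicators. For a binary response, binary items and any law of the missingness pattern that allows complete cases, we give an exact formula for the largest correlation that can be hidden in observed data distributed as pure noise. For independent indicators with a fixed missing rate $\mu<1/2$ and $g\to\infty$, this correlation passes at $k\sim2\mu g$ from exponentially close to one to exponentially close to zero, and we find both exponents. We also find the worst-case exponent over pattern laws with a fixed complete-case probability. For groups of logarithmic size, with the stratifying covariates given and the sampling error of smaller order than the signal, the GIMCSIS statistic attains these limits on the signal exponent.

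**Keywords:** group feature screening; sure screening property; missing data; partial identification; polynomial approximation

**Mathematics Subject Classification:** 62H30, 62D10, 60E15

## 1. Introduction

Feature screening reduces a very large set of covariates to a short list that should contain all the relevant ones. Screening groups can reveal interactions that no single covariate shows. With missing entries, however, an interaction is visible only in rows where several entries are observed together. The joint behavior of the missingness indicators then matters.

J. Fan and J. Lv [1] introduced the sure screening property. D. Huang et al. [2] screened categorical covariates by the Pearson chi-square statistic, and L. Ni et al. [3] adjusted it for the number of categories. L. Ni et al. [4] allowed covariates missing at random. Their method treats covariates one at a time, so it uses only one indicator at a time. H. He et al. [5] extended it to groups, under the name GIMCSIS, by declaring a group observed when all of its entries are observed. Their identity (2.4) requires this event to be independent of the group within strata.

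The second requirement does not follow from the first. We interpolate between the item and group levels by assuming that any $k$ of the $g$ indicators are jointly independent of the group within strata. We ask how large $k$ must be for any procedure, including one that uses the incomplete rows, to have the sure screening property. There are three results.

First, for binary data we identify exactly the largest signal that can be hidden behind pure noise. It is the value of an $L^1$ polynomial approximation problem that depends only on $k$ and the observable pattern law (Theorem 1).

Second, we evaluate this limit for independent indicators with a fixed missing rate $\mu<1/2$, the design simulated in [5]. For large groups the critical order is $k\sim2\mu g$, twice the expected number of missing entries. Below it, a group can predict the response with exponentially small error and leave no trace in the observed data. Above it, only exponentially small signals can be hidden (Theorem 2). Theorem 3 treats the worst pattern law with a given complete-case probability.

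Third, these results give the exact boundary for the signal exponent when $g$ is of order $\log n$, the strata are given and sampling error is not the limiting factor. The statistic of [5] attains this boundary (Theorem 4).

It is well known that observed data cannot confirm missingness at random; see C. F. Manski [6] and G. Molenberghs et al. [7]. T. Ma et al. [8] studied departures from it through contamination models. We know of no earlier screening theory under the assumption considered here. Our example hides the signal in a parity, which is a standard device; J. Ray Choudhury et al. [9] use a related Boolean coupling for logistic regression with missing covariates.

The closest mathematics concerns limited independence. The duality between low-order marginals and polynomial approximation of a conjunction was used by N. Linial and N. Nisan [10] and developed in [11–13]. Theorem 3 is an adaptation of that theory, from which the order $k^2/g$ of its exponent is known.

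I. Benjamini et al. [14] bounded the probability that $k$-wise independent bits all equal one. The quantity $2\mu g$ already appears in their bounds, and the first inequality in Theorem 2(i) uses their squared polynomial. Their construction in the opposite direction loses a factor of order $\log(1/\mu)$ in $k$ and requires $1/\mu$ to be a prime power. R. Peled et al. [15] obtained lower bounds by perturbing the zeros of an extremal polynomial, an idea we also use. Their bounds require $k\le cg\mu(1-\mu)$ and lose an exponential factor when $k$ is proportional to $g$. D. Berend et al. [16] gave exact values for extreme $\mu$.

Our lower bound needs more than one extremal $k$-wise independent law, because the conditional pattern laws must average exactly to the product law. Theorem 2(i) solves this constrained problem up to a polynomial factor.

Section 2 contains the definitions and theorems. Section 3 computes the limit for groups of three, and Section 4 concludes. The proofs are in the Supplementary.

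## 2. Theory and method

### 2.1. Symbol and definition

We observe $n$ independent, identically distributed rows. A row has a response $Y$ with $R$ classes and $G$ groups $V_1,\dots,V_G$. Each group has $g$ items with $J$ categories, and hence $K=J^g$ cells. The pattern $\delta_l\in\{0,1\}^g$ has $\delta_{li}=1$ when item $i$ of group $l$ is observed, and $\delta_l^*=\prod_i\delta_{li}$.

Group $l$ has a fully observed stratifying variable $Z_l$ with at most $S$ values. It corresponds to the covariates chosen in the first stage of [5], and we take it as given. A *stratum* is a value of $(Y,Z_l)$ of positive probability. We omit $l$ when discussing one group.

**Definition 1.** For $1\le k\le g$, a group is *$k$-wise missing at random*, written MAR($k$), if $(\delta_i)_{i\in A}$ and $V$ are independent given $(Y,Z)$ for every $A$ with $|A|\le k$.

Thus MAR($1$) is the item-level assumption, and MAR($g$) implies the assumption used in [5]. Let $\mathcal P_k$ be the real polynomials of degree at most $k$ on $\{0,1\}^g$. MAR($k$) says that, within each stratum,

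$$E[f(V)\phi(\delta)]=Ef(V)\,E\phi(\delta)\qquad\text{for all }f\text{ and all }\phi\in\mathcal P_k.\tag{2.1}$$

The *pattern law* $\pi$ of a stratum is the conditional law of $\delta$ there. It is determined by the observed data. We write $\mathbf 1=(1,\dots,1)$ and always assume $\lambda=\pi(\mathbf 1)>0$. Define

$$\theta_k(\pi)=\min\big\{E_\pi[(1-\delta^*)|\phi(\delta)|]:\ \phi\in\mathcal P_k,\ E_\pi\phi=1\big\}.\tag{2.2}$$

This is nonincreasing in $k$, and $\phi=1$ gives $\theta_k\le1-\lambda$. We also use

$$\Gamma_k(\pi)=\max_{\pi'}\left|\frac{\pi'(\mathbf 1)}{\lambda}-1\right|,$$

where $\pi'$ ranges over the laws with the same $k$-dimensional marginals as $\pi$. Finally, put $\mathrm{KL}(u\|v)=u\log\frac uv+(1-u)\log\frac{1-u}{1-v}$.

### 2.2. Adjusted Pearson chi-square statistic

Let $p_{rv}=P(Y=r,V=v)$, with marginals $p_r$ and $w_v$. With the convention $0/0=0$, set

$$\chi^2=\sum_{r,v}\frac{(p_{rv}-p_rw_v)^2}{p_rw_v},\qquad APC=\frac{\chi^2}{\log K},$$

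and let $\chi\geq0$ be the square root. The active set is $\mathcal D=\{l:\chi_l>0\}$.

The statistics $\hat\chi$ and $\widehat{APC}$ of [5] are computed from the table

$$\hat p_{rv}=\sum_z\hat P(Y=r,Z=z)\,\hat Q_{rz}(v).\tag{2.3}$$

Here $\hat Q_{rz}$ is the empirical law of $V$ among the complete cases of the stratum. If there are none, any fixed law may be used.

### 2.3. Limit of identification

Code binary variables by $\pm1$. Under the reference law $P_0$, the response and all items are independent fair signs and each $Z_l$ is constant. The patterns have law $\pi$ and are independent of each other and of the data.

**Theorem 1.** (Exact limit) Let $\pi$ be any pattern law, and put $\theta=\theta_k(\pi)$.

(i) Under MAR($k$), in any stratum with pattern law $\pi$, the law of $V$ and its law given $\delta^*=1$ are within total variation distance $\theta$.

(ii) For each $l$ there is a law $P_l$, with binary response, binary items and constant stratifying variables, such that:

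- every group satisfies MAR($k$) and has pattern law $\pi$;
- the observed row has exactly the same law as under $P_0$;
- $\mathcal D=\{l\}$, $\chi_l=\theta$, and $P_l(Y=\prod_iV_{li})=(1+\theta)/2$.

Consequently, for every $n$, every possibly randomized procedure $\hat{\mathcal D}$ that retains at most $m$ groups satisfies

$$\min_l P_l(\mathcal D\subseteq\hat{\mathcal D})\le m/G.\tag{2.4}$$

(iii) Under any MAR($k$) law whose observed row is distributed as under $P_0$, no function of one group predicts $Y$ with probability greater than $(1+\theta)/2$.

The bound (2.4) is the success probability of choosing $m$ groups at random.

Now let $\pi_\mu$ make the indicators independent, each equal to zero with probability $\mu$. Let $F$ be the distribution function of $\mathrm{Bin}(g,\mu)$. For $\mu<1/2$ and $0<x<1$, put

$$a=\frac{\mu}{1-\mu},\qquad I_\mu(x)=\max_{1\le\rho<1/a}\left\{\log\rho-(1-x)\log\frac{\rho-a}{1-a\rho}\right\}.\tag{2.5}$$

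This function is continuous, and it is positive exactly when $x>2\mu$.

**Theorem 2.** (Sharp threshold)

(i) For $0<\mu\le1/2$ and integers $1\le d\le g/2$,

$$F(d)\le1-\theta_{2d}(\pi_\mu)\le\frac{12g^4}{\mu}F(d).$$

(ii) Fix $0<\mu<1/2$, and let $g\to\infty$ with $k/g\to x\in(0,1)$. If $x<2\mu$, then

$$\theta_k(\pi_\mu)=1-\exp\{-g\,\mathrm{KL}(x/2\,\|\,\mu)+o(g)\}.$$

If $x>2\mu$, then both $\theta_k(\pi_\mu)$ and $\Gamma_k(\pi_\mu)$ equal $\exp\{-gI_\mu(x)+o(g)\}$.

**Remark 1.** Suppose that entries of a large group are missing independently of each other at rate 10%, and that any 19% of the indicators are jointly independent of the data. The group can still be an almost perfect predictor that no sample size reveals. With 21% in place of 19%, the complete-case bias is exponentially small in $g$.

In Theorem 2(ii), $\lambda=(1-\mu)^g$ tends to zero. Condition (3) of [5] instead keeps the complete-case probability away from zero and one. The next result covers that setting.

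**Theorem 3.** (Worst pattern law) Let $1\le k<g$ and $0<\lambda<1$, and put

$$\eta=\left\{\binom{2g}{g+k+1}\Big/\binom{2g}{g}\right\}^{1/2}.$$

With suprema over all $\pi$ such that $\pi(\mathbf 1)=\lambda$,

$$\frac{(1-\lambda)\eta}{2\sqrt g}\le\sup_\pi\theta_k(\pi)\le\sup_\pi\Gamma_k(\pi)\le\frac{2\eta}{\lambda}.$$

If $g\to\infty$ and $k/g\to x\in(0,1)$, then $\eta=\exp\{-gI(x)+o(g)\}$, where $I(x)=\mathrm{KL}\big(\frac{1+x}{2}\,\big\|\,\frac12\big)$.

### 2.4. Sure screening property

For every pattern law, a small value of $\theta_k$ makes the bias of the statistic small.

**Proposition 1.** Suppose that $p_r\ge p_*>0$ for all $r$ and that every group satisfies MAR($k$). Suppose also that every pattern law has $\lambda\ge\lambda_*$ and $\min\{\Gamma_k,\sqrt{2\theta_k}\}\le\Delta$. With probability at least $1-\varepsilon$,

$$\max_l|\hat\chi_l-\chi_l|\le\frac{6}{\sqrt{p_*}}\left\{\Delta+3\sqrt{\frac{RS(K+1)\log(n+1)+\log(G/\varepsilon)}{n\lambda_*}}\right\}.$$

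To state the boundary for screening, we use the following conditions.

(C1) $R$, $J$, $S$ and $p_*$ are fixed, and $p_r\ge p_*$. Also $g/\log n\to\gamma\in(0,\infty)$ and $\log G=O(n^\beta)$ with $\beta\ge0$.

(C2) Every group satisfies MAR($k$), where $k/g\to x\in(0,1)$.

(C3) Every active group has $APC\ge n^{-\tau}$, where $\tau>0$.

(C4a) Every pattern law is $\pi_\mu$, for a fixed $0<\mu<1/2$. In this case put $\tau^*=2\gamma I_\mu(x)$ and $\ell=-\gamma\log(1-\mu)$.

(C4b) The pattern laws are arbitrary subject to $c\le\lambda\le c'$, for fixed $0<c\le c'<1$. In this case put $\tau^*=2\gamma I(x)$ and $\ell=0$.

**Theorem 4.** (Boundary for sure screening) Consider the class of laws satisfying (C1)–(C3) and one of (C4a), (C4b).

(i) Suppose that $\tau<\tau^*$ and $\tau+\ell+\max\{\beta,\gamma\log J\}<1$. Then $\hat{\mathcal D}=\{l:\widehat{APC}_l>n^{-\tau}/4\}$ satisfies $P(\hat{\mathcal D}=\mathcal D)\to1$ uniformly over the class.

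(ii) Suppose that $\tau>\tau^*$ and $R=J=2$. For all large $n$, every procedure retaining at most $m$ groups has $P(\mathcal D\subseteq\hat{\mathcal D})\le m/G$ under some law in the class.

**Remark 2.** For binary data, $\tau^*$ is therefore the exact boundary whenever $\tau^*+\ell+\max\{\beta,\gamma\log2\}<1$. This holds for any $\beta<1$ once $\gamma$ is small. In that range, discarding the incomplete rows costs nothing in the signal exponent. Part (ii) does not contradict [5], since its examples violate identity (2.4) of that paper. It shows that no method can recover what is lost when that identity is replaced by MAR($k$).

## 3. Exact calculation for groups of three

The simulations in [5] use $g=3$ and missing rates of 10%, 25% and 40%. Table 1 gives the limits for these designs. Here $X$ is the number of missing items.

**Table 1.** Hidden correlations for $g=3$ and independent indicators.

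| $\mu$ | $\theta_1$ | Optimal $\phi$ for $k=1$ | $(u(1),u(2),u(3))$ | $\theta_2$ |
|---|---|---|---|---|
| 0.10 | $29/700$ | $(1-X)/0.7$ | $(2/7,-1,-1)$ | $1/730$ |
| 0.25 | $0.35$ | $(2-X)/1.25$ | $(1,-2/5,-1)$ | $1/28$ |
| 0.40 | $0.62$ | $(2-X)/0.8$ | $(1,7/8,-1)$ | $8/35$ |

Substituting $\phi$ in (2.2) gives the upper bound on $\theta_1$. With $u(0)=0$, each listed $u$ satisfies $Eu(X)=\theta_1$ and $E[Xu(X)]=3\mu\theta_1$. The lower bound then follows from Lemma 1 with $h=\theta_1-u$. For $k=2$, the functions orthogonal to $\mathcal P_2$ are the multiples of $(-a)^{-X}$, so Lemma 1 gives $\theta_2=a^3/(1+a^3)$.

At a missing rate of 40%, the item-level assumption thus allows three items to predict the response with 81% accuracy while the observed data are exactly pure noise.

## 4. Conclusions

Passing from items to groups changes the missingness assumption that screening needs. Under MAR($k$), the size of that change is measured by $\theta_k(\pi)$, which can be computed from the pattern law by linear programming. For large groups with independent indicators, the order required is asymptotically twice the expected number of missing entries.

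We have not analyzed the selection of the stratifying covariates, and we do not claim that the sampling term in Proposition 1 is optimal. The precise behavior of $\theta_k$ within the transition window also remains open.

## Supplementary

**Lemma 1.** For every pattern law,

$$\theta_k(\pi)=\max\big\{h(\mathbf 1):\ E_\pi[h\phi]=0\text{ for all }\phi\in\mathcal P_k,\ |h-h(\mathbf 1)|\le1\big\}.\tag{S1}$$

Moreover, $\theta_k(\pi)\le\Gamma_k(\pi)$.

*Proof.* Write $\theta=\theta_k(\pi)$. The minimum in (2.2) is attained, since it is a linear program with finite value. For feasible $h$ and $\phi$,

$$h(\mathbf 1)=E[(h(\mathbf 1)-h)\phi]\le E[(1-\delta^*)|\phi|].$$

Conversely, the functional $\phi\mapsto\theta E\phi$ on $\mathcal P_k$ is dominated by the seminorm $E[(1-\delta^*)|\phi|]$. By the Hahn–Banach theorem it has a dominated extension to all functions. Hence there is $u$ with

$$|u|\le1,\qquad u(\mathbf 1)=0,\qquad E[u\phi]=\theta E\phi\quad(\phi\in\mathcal P_k).\tag{S2}$$

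Then $h=\theta-u$ attains the value $\theta$ in (S1). The law $\pi'=\pi(1-u)/(1-\theta)$ has the same $k$-dimensional marginals as $\pi$, so $\Gamma_k\ge\theta/(1-\theta)\ge\theta$. ∎

**Proof of Theorem 1.** Let $\phi$ attain (2.2).

(i) Work within the stratum. Let $0\le f\le1$ and $\bar f=E[f(V)\mid\delta^*=1]$. By (2.1),

$$Ef(V)-\bar f=E[(f(V)-\bar f)\phi(\delta)].$$

The event $\delta^*=1$ contributes zero, because $\phi$ is constant on it. The rest is at most $\theta$ in absolute value.

(ii) Take $u$ from (S2). For group $l$, draw $\delta\sim\pi$, and then draw a sign $T$ with $E[T\mid\delta]=u(\delta)$. Given $(T,\delta)$, draw $(Y,V)$ uniformly subject to $Y\prod_iV_i=T$. Generate the other groups independently, as under $P_0$.

Given $(T,\delta)$, every proper subset of these $g+1$ signs is uniform. Thus the observed signs are uniform for each incomplete pattern. Given $\delta=\mathbf 1$, the sign $T$ is fair, so all $g+1$ signs are uniform. The observed law is therefore that of $P_0$. In particular, the pattern law is $\pi$ in both classes.

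By (S2), $ET=\theta$, and $T$ is independent of any $k$ indicators. Since $(Y,V)$ and $\delta$ are independent given $T$, the pair $(Y,V)$ is also independent of any $k$ indicators. This gives MAR($k$). The joint table is

$$p_{yv}=2^{-g-1}\Big(1+\theta y\prod_iv_i\Big),$$

which yields $\chi_l=\theta$ and the stated accuracy.

Finally, $P_l(l\in\hat{\mathcal D})=P_0(l\in\hat{\mathcal D})$, and these probabilities sum to at most $m$.

(iii) Both classes have pattern law $\pi$. For a sign-valued $f$, (2.1) gives $E[Yf(V)]=E[Yf(V)\phi(\delta)]$. The complete cases contribute zero because they are distributed as under $P_0$. Hence $E[Yf(V)]\le\theta$. ∎

Let $X=g-\sum_i\delta_i$. If $\pi$ is exchangeable, averaging over permutations shows that $\phi$ in (2.2) and $h$ in (S1) may be taken to be functions of $X$. The symmetric members of $\mathcal P_k$ are the polynomials in $X$ of degree at most $k$. A function of $X$ that is orthogonal to these is orthogonal to all of $\mathcal P_k$.

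Until the end of the proof of Theorem 2, let $\pi=\pi_\mu$ with $\mu\le1/2$. Put $a=\mu/(1-\mu)$ and $b_j=P(X=j)$. For univariate polynomials $\phi$, define

$$L_k=\min\Big\{\lambda^{-1}\sum_{j=1}^gb_j|\phi(j)|:\ \deg\phi\le k,\ \phi(0)=1\Big\}.$$

A symmetric minimizer in (2.2) satisfies $\theta_k\ge\lambda|\phi(0)|L_k$ and $1\le\lambda|\phi(0)|+\theta_k$. Therefore

$$L_k\le\frac{\theta_k}{1-\theta_k},\qquad\text{equivalently}\qquad1-\theta_k\le\frac1{1+L_k}.\tag{S3}$$

**Lemma 2.** For $1\le d\le g/2$, there is a polynomial $q$ of degree $d$, with $q(0)=1$ and $0<q(1)\le1$, such that $s(t)=q(t)q(t+1)/q(1)$ is nonnegative at all integers and

$$\sum_{j=1}^gb_js(j)\le\frac{2g^3}{\mu}\lambda L_{2d}.\tag{S4}$$

*Proof.* Choose a minimizer $\phi$ for $L_{2d}$ with the most zeros in $\{1,\dots,g\}$, and suppose it has fewer than $2d$. Some nonzero polynomial $\psi$ of degree at most $2d$ vanishes at these zeros and at $0$. Since $2d\le g$, it does not vanish on all of $\{1,\dots,g\}$. The objective at $\phi+\epsilon\psi$ is affine in $\epsilon$ on the interval around $0$ on which no new zero appears. By minimality it is constant there. This interval has a finite endpoint, which gives a minimizer with more zeros, a contradiction.

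Hence there are integers $1\le\alpha_1<\beta_1<\dots<\alpha_d<\beta_d\le g$ such that

$$\phi=\tilde q\,q,\qquad\tilde q(t)=\prod_i(1-t/\alpha_i),\qquad q(t)=\prod_i(1-t/\beta_i).$$

Each product $(\beta_i-t)(\beta_i-1-t)$ is nonnegative at integers, so $s$ is too. Since $\beta_i\ge2i$, we have $0<q(1)\le1$ and

$$\frac{q(-1)}{q(1)}\le\prod_{i=1}^d\frac{2i+1}{2i-1}=2d+1\le g+1.$$

Let $c(t)=\prod_i(1-t/\zeta_i)$, where $\alpha_i\le\zeta_i\le\alpha_{i+1}$ and $\alpha_{d+1}=\infty$. Partial fractions give

$$\frac{c(t)}{\tilde q(t)}=\omega_0+\sum_{i=1}^d\omega_i\frac{\alpha_i}{\alpha_i-t},\qquad\omega_0=\prod_i\frac{\alpha_i}{\zeta_i},\qquad\omega_i=\frac{c(\alpha_i)}{\prod_{i'\ne i}(1-\alpha_i/\alpha_{i'})}.$$

Interlacing makes every $\omega_i$ nonnegative, and setting $t=0$ shows that they sum to one. Thus

$$|c(j)|\le g|\tilde q(j)|\qquad\text{for every integer }j\notin\{\alpha_1,\dots,\alpha_d\}.\tag{S5}$$

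This applies both to $c(t)=q(t+1)/q(1)$ and to $c(t)=q(t-1)/q(-1)$.

If $j$ is not one of the $\alpha_i$, the first choice gives $s(j)\le g|\phi(j)|$. If $j=\alpha_i$, then $j+1\le g$ and $j+1$ is not a zero of $\tilde q$. The second choice, evaluated at $j+1$, gives $s(j)\le g(g+1)|\phi(j+1)|$. Also $b_j\le(g/\mu)b_{j+1}$. Summing proves (S4), because $g+g^2(g+1)/\mu\le2g^3/\mu$. ∎

**Lemma 3.** Let $X^+\sim\mathrm{Bin}(g+1,\mu)$. If $\deg q\le d\le(g+1)\mu$, then

$$E[q(X)q(X+1)]\ge\left(1-\sqrt{\frac d{(g+1)\mu}}\right)Eq(X^+)^2.$$

*Proof.* Normalize so that $Eq(X^+)^2=1$. Put

$$U=(1-\mu)q(X)+\mu q(X+1),\qquad D=q(X+1)-q(X),\qquad\nu=\mu(1-\mu)ED^2.$$

Conditioning on the first $g$ of the $g+1$ bits gives $EU^2=1-\nu$.

Expand $q(X^+)$ in the orthonormal basis of products of standardized bits. Then $\nu$ is the sum of the squared coefficients of the products that involve the last bit. Only products of at most $d$ bits occur, so symmetry gives $(g+1)\nu\le d$. In particular, $\nu\le\mu$.

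We have $q(X)q(X+1)=U^2+(1-2\mu)UD-\mu(1-\mu)D^2$. By the Cauchy–Schwarz inequality, its mean is at least

$$\big(\|U\|_2+\mu\|D\|_2\big)\big(\|U\|_2-(1-\mu)\|D\|_2\big).$$

Since $\nu\le\mu$, the two factors satisfy

$$\sqrt{1-\nu}+\sqrt{\frac{\nu\mu}{1-\mu}}\ge\frac1{\sqrt{1-\nu}},\qquad\sqrt{1-\nu}-\sqrt{\frac{\nu(1-\mu)}\mu}\ge\sqrt{1-\nu}\left(1-\sqrt{\frac\nu\mu}\right)\ge0.$$

Multiplying proves the claim. ∎

**Lemma 4.** Fix $\mu<1/2$, and let $g\to\infty$ with $k/g\to x\in(2\mu,1)$. Put $N=g-k$ and $B(z)=(z-a)/(1-az)$, and write $B(z)^N=\sum_{i\ge0}c_iz^i$. Then $P(W=i)=c_i^2$ defines a probability law, and

$$P(W>g)=e^{-2gI_\mu(x)+o(g)},\qquad\sum_{y>g}P(W>y)\to0.$$

*Proof.* Finer asymptotics of the $c_i$ are known [17]. The Gärtner–Ellis argument [18, Section 2.3] suffices here. The identity

$$|B(z)|^2-1=\frac{(1-a^2)(|z|^2-1)}{|1-az|^2}$$

shows that $|B|=1$ on the unit circle, so $\sum c_i^2=1$. It also shows that $\max_{|z|=\rho}|B(z)|=B(\rho)$ for $1\le\rho<1/a$.

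Put $\rho=e^{t/2}$. By Parseval's identity, $Ee^{tW}$ is the mean of $|B|^{2N}$ on the circle $|z|=\rho$. Hence, for $0\le t<2\log(1/a)$,

$$\frac1N\log Ee^{tW}\to\Lambda(t)=2\log B(\rho),\qquad\Lambda'(t)=\frac{1-a^2}{1+a^2-a(\rho+\rho^{-1})}.$$

The derivative increases strictly from $1/(1-2\mu)$ to infinity. By (2.5), $2I_\mu(x)=\max_t\{t-(1-x)\Lambda(t)\}$. Thus $I_\mu$ is finite and convex on $(0,1)$, hence continuous, and it is positive exactly when $x>2\mu$. For such $x$, the maximizer $t_0>0$ satisfies $\Lambda'(t_0)=1/(1-x)=\lim g/N$.

Markov's inequality gives

$$\sum_{y\ge g}P(W>y)\le\frac{e^{-t_0g}Ee^{t_0W}}{1-e^{-t_0}}=e^{-2gI_\mu(x)+o(g)}.$$

For the lower bound, fix $t_0<t<2\log(1/a)$ and tilt the law of $W$ by $e^{tW}$. Since $\Lambda$ is differentiable at $t$, Chernoff bounds show that $W/N\to\Lambda'(t)$ in probability under the tilted law. This limit exceeds $\lim g/N$. Undoing the tilt gives

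$$P(W>g)\ge\exp\{N(\Lambda(t)-t\Lambda'(t))+o(N)\}.$$

Let $t$ decrease to $t_0$. ∎

**Proof of Theorem 2.** (i) The functions $e_A=\prod_{i\in A}(\delta_i-1+\mu)/\sqrt{\mu(1-\mu)}$ form an orthonormal basis. They satisfy $\sum_{|A|\le d}e_A(\mathbf 1)^2=\sum_{j\le d}\binom gja^j=F(d)/\lambda$. By the Cauchy–Schwarz inequality,

$$\lambda q(0)^2\le F(d)\,Eq(X)^2\qquad(\deg q\le d),\tag{S6}$$

with equality for $q(X)=\sum_{|A|\le d}e_A(\mathbf 1)e_A$. For this $q$, the choice $\phi=q^2/Eq^2$ in (2.2) gives $\theta_{2d}\le1-F(d)$.

For the other inequality, first suppose $d>g\mu$. Markov's inequality gives $F(d)\ge1/(d+1)\ge1/g$, so the claim is trivial.

Now suppose $d\le g\mu$, and take $q$ and $s$ from Lemma 2. The factor in Lemma 3 is at least $1-\sqrt{g/(g+1)}\ge1/(2g+2)$. Applying (S6) with $g+1$ bits gives

$$Es(X)\ge E[q(X)q(X+1)]\ge\frac{(1-\mu)^{g+1}}{(2g+2)P(X^+\le d)}\ge\frac{\lambda}{6gF(d)}.$$

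On the other hand, $s(0)=1$ and (S4) give $Es(X)\le2g^3\mu^{-1}\lambda(1+L_{2d})$. Combining these two bounds with (S3) proves (i).

(ii) For $x<2\mu$, apply (i) with $d=\lfloor k/2\rfloor$ and $d=\lceil k/2\rceil$, and use monotonicity in $k$. For both values, Stirling's formula gives $F(d)=\exp\{-g\,\mathrm{KL}(x/2\|\mu)+o(g)\}$.

Now let $x>2\mu$, and use the notation of Lemma 4. Let $\mathcal M\subset\ell^2$ consist of the sequences $f(y)=a^y\psi(y)$, $y\ge0$, where $\psi$ is a polynomial of degree less than $N$. We claim that the functions of $X$ orthogonal to $\mathcal P_k$ are exactly

$$h(j)=(-1)^jf(g-j),\qquad f\in\mathcal M.\tag{S7}$$

Indeed, $b_jh(j)$ is proportional to $(-1)^j\binom gj\psi(g-j)$, and the $g$th difference of a polynomial of degree less than $g$ vanishes. Both spaces have dimension $N$, which proves the claim.

Identify a sequence with its power series in the Hardy space $H^2$. The orthogonal complement of $\mathcal M$ consists of the functions vanishing to order at least $N$ at $a$. This is $B^NH^2$, with orthonormal basis $\{z^iB^N\}_{i\ge0}$. The projection of $z^y$ onto $\mathcal M$ therefore has squared norm $1-\sum_{i\le y}c_i^2$. That is,

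$$\max\{f(y)^2:f\in\mathcal M,\ \|f\|_2\le1\}=P(W>y).\tag{S8}$$

Take a maximizer for $y=g$ with $f(g)\ge0$, and use $f/2$ in (S7). Then $|h|\le1/2$, so Lemma 1 gives $\theta_k^2\ge P(W>g)/4$.

Conversely, a symmetric maximizer in (S1) satisfies $|h|\le2$. By (S8), the corresponding $f$ satisfies

$$\|f\|_2^2\le4(g+1)+\|f\|_2^2\sum_{y>g}P(W>y).$$

By Lemma 4, $\|f\|_2^2\le8(g+1)$ for large $g$. Hence $\theta_k^2=f(g)^2\le8(g+1)P(W>g)$. Lemma 4 now gives the exponent of $\theta_k$.

It remains to treat $\Gamma_k$, which is at least $\theta_k$. Take $s$ from Lemma 2 with $d=\lfloor(k-1)/2\rfloor$. Then

$$(1-X)s(X)\le\delta^*\le s(X).$$

Both bounds belong to $\mathcal P_k$, so their means are the same under every admissible $\pi'$. By (S4), both means are within $2g^4\mu^{-1}\lambda L_{2d}$ of $\lambda$. Thus (S3) gives

$$\Gamma_k\le\frac{2g^4}{\mu}\cdot\frac{\theta_{2d}}{1-\theta_{2d}}=e^{-gI_\mu(x)+o(g)}.\qquad∎$$

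**Proof of Theorem 3.** Let $Q_0,\dots,Q_g$ be the discrete Chebyshev polynomials, orthogonal for counting measure on $\{0,\dots,g\}$ and normalized by $Q_i(0)=1$. Their squared norms are [19, Section 2.8]

$$\|Q_i\|_2^2=\frac{(g+i+1)!\,(g-i)!}{(2i+1)(g!)^2}.$$

Put $\kappa_i=\binom{2g}{g+i}/\binom{2g}g$, so that $\|Q_i\|_2^{-2}=\kappa_i-\kappa_{i+1}$.

Let $\psi=\sum_{i>k}Q_i/\|Q_i\|_2^2$. This is the residual of the indicator of $0$ after projection onto the polynomials of degree at most $k$. Telescoping gives

$$\psi(0)=\|\psi\|_2^2=\kappa_{k+1}=\eta^2.$$

Since $\delta^*-\psi(X)\in\mathcal P_k$ and $|\psi|\le\eta$, every admissible $\pi'$ satisfies $|\pi'(\mathbf 1)-\lambda|\le2\eta$. This proves the upper bound, and Lemma 1 gives the middle inequality.

For the lower bound, put $\sigma=\sum_{j\ge1}|\psi(j)|$. As $\psi$ sums to zero, $\eta^2\le\sigma\le\sqrt g\,\eta$. Let $\pi$ be exchangeable, with $P(X=0)=\lambda$ and $P(X=j)=(1-\lambda)|\psi(j)|/\sigma$ for $j\ge1$. Define

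$$h(j)=\frac{\lambda(1-\lambda)}{2\sigma}\cdot\frac{\psi(j)}{P(X=j)},$$

with $0/0=0$. Then $h$ is orthogonal to $\mathcal P_k$ and $|h|\le1/2$. Lemma 1 gives

$$\theta_k\ge h(0)=\frac{(1-\lambda)\eta^2}{2\sigma}\ge\frac{(1-\lambda)\eta}{2\sqrt g}.$$

The exponent of $\eta$ follows from Stirling's formula. ∎

Let $H(P,Q)=\|\sqrt P-\sqrt Q\|_2$ denote the Hellinger distance. It does not increase under marginalization. Its square is at most the $\ell^1$ distance and at most the Kullback–Leibler divergence.

**Lemma 5.** If $p$ and $p'$ are probability tables and $p_r\ge p_*$ for all $r$, then

$$|\chi(p)-\chi(p')|\le6H(p,p')/\sqrt{p_*}.$$

*Proof.* Write $H=H(p,p')$ and $A_{rv}=p_{rv}/\sqrt{w_v}$. Then $\chi(p)$ is the Frobenius norm of the matrix with entries $A_{rv}/\sqrt{p_r}-\sqrt{p_rw_v}$. When $p$ is replaced by $p'$, the matrix $(\sqrt{p_rw_v})$ changes by at most $2H$.

Each column of $A$ is the image of the corresponding column of $\sqrt p$ under the map $\xi\mapsto(\xi_r^2/\|\xi\|_2)_r$. This map is continuous, and its derivative has norm at most $3$ away from zero. Hence $\|A-A'\|_F\le3H$.

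The rows satisfy $\|A_r'\|_2\le\sqrt{p_r'}$. Therefore

$$\left\|\frac{A_r}{\sqrt{p_r}}-\frac{A_r'}{\sqrt{p_r'}}\right\|_2\le\frac{\|A_r-A_r'\|_2+|\sqrt{p_r}-\sqrt{p_r'}|}{\sqrt{p_*}}.$$

The total change is at most $4H/\sqrt{p_*}+2H$. ∎

**Proof of Proposition 1.** Fix a group. In stratum $(r,z)$, let $P_{rz}$ be the law of $V$ and $Q_{rz}$ its complete-case law. Theorem 1(i) gives $H(P_{rz},Q_{rz})\le\sqrt{2\theta_k}$.

Within the stratum, the law of $\delta$ given $V=v$ has the same $k$-dimensional marginals as the pattern law. By Bayes' rule, $|Q_{rz}(v)/P_{rz}(v)-1|\le\Gamma_k$, so also $H(P_{rz},Q_{rz})\le\Gamma_k$. The table $\tilde p_{rv}=\sum_zP(r,z)Q_{rz}(v)$ therefore satisfies $H(\tilde p,p)\le\Delta$.

Consider the record consisting of $(Y,Z)$ together with $V$ if $\delta^*=1$ and a blank otherwise. It has at most $RS(K+1)$ values. Let $M$ be its law and $\hat M$ its empirical law. The method of types [20, Theorem 11.2.1] gives

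$$P\{H^2(\hat M,M)>t\}\le P\{\mathrm{KL}(\hat M\|M)>t\}\le(n+1)^{RS(K+1)}e^{-nt}.$$

Choose $t$ so that the right side is $\varepsilon/G$, and suppose that $H^2(\hat M,M)\le t$.

Put $\xi_{rz}=(\sqrt{M(r,z,v)})_v$, where $v$ runs over the $K$ cells, and define $\hat\xi_{rz}$ likewise. Then $\|\xi_{rz}\|_2^2\ge\lambda_*P(r,z)$. Normalizing the two vectors gives

$$H(\hat Q_{rz},Q_{rz})\le2\|\hat\xi_{rz}-\xi_{rz}\|_2/\|\xi_{rz}\|_2.$$

This also holds when $\hat\xi_{rz}=0$, since the right side is then $2$. Hence $\sum_{r,z}P(r,z)H^2(\hat Q_{rz},Q_{rz})\le4t/\lambda_*$.

Replacing $P(r,z)$ by its empirical version adds at most $\sqrt t$ to the Hellinger distance. Thus $H(\hat p,\tilde p)\le3\sqrt{t/\lambda_*}$. Lemma 5 and a union bound over the groups finish the proof. ∎

**Proof of Theorem 4.** Put $\epsilon_n=(n^{-\tau}\log K)^{1/2}=n^{-\tau/2+o(1)}$. Condition (C3) says that $\chi_l\ge\epsilon_n$ for every active group.

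(i) Here $\tau^*>0$, so $x>2\mu$ under (C4a). By Theorem 2(ii) or Theorem 3, Proposition 1 applies with $\Delta=n^{-\tau^*/2+o(1)}$ and $\lambda_*=n^{-\ell+o(1)}$. Take $\varepsilon=1/n$. The two assumed inequalities make the error bound $o(\epsilon_n)$. The rule $\hat\chi_l>\epsilon_n/2$, which is the stated rule, then selects exactly $\mathcal D$.

(ii) We show that some permitted pattern law has $\theta_k\ge n^{-\tau^*/2-o(1)}$. Under (C4b), this follows from Theorem 3. Under (C4a) with $x\ne2\mu$, it follows from Theorem 2(ii). For $x=2\mu$, use monotonicity in $k$ and the fact that $I_\mu(x')\to0$ as $x'$ decreases to $2\mu$.

Since $\tau>\tau^*$, we have $\theta_k\ge\epsilon_n$ for large $n$. All the laws $P_l$ of Theorem 1(ii) then belong to the class, and (2.4) applies. ∎
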